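# Co-occurrence counts suffice: learning RAND-WALK word vectors without isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings are computed from counts of word pairs. The RAND-WALK model of Arora, Li, Liang, Ma and Risteski justifies this when the latent word vectors are isotropic, the partition function is nearly constant, and the discourse moves slowly.

We remove all three assumptions for a Gaussian discourse walk. For arbitrary bounded word vectors and any positive correlation between successive discourses, a bounded number of co-occurrence tables determine the geometry of the vectors and the law of the whole text. The dependence is Lipschitz, with a constant independent of the vocabulary size $n$, the dimension $d$ and the word frequencies.

We also give a polynomial-time training algorithm. From one text of $N$ words it recovers the Gram matrix with squared error $O(\min\{nd\log N/N,\sqrt{n/N}\})$, which is minimax optimal up to the logarithm. The main tool is an inequality for four words drawn from a common discourse.

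## 1 Introduction

Methods such as word2vec and GloVe reduce a corpus to statistics of word pairs and turn these into vectors. Why should pairs contain the information that matters, and why should it be possible to extract it?

Arora et al. (2016) approached these questions through a generative model. A latent discourse vector $c$ performs a random walk, and word $i$ is emitted with probability proportional to $\exp\langle v_i,c\rangle$. In a suitable scaling, they showed that pointwise mutual information satisfies
$$\mathrm{PMI}(i,j)\approx\langle v_i,v_j\rangle. \tag{1.1}$$
Their proof uses isotropy of the vectors to make the partition function nearly constant. It uses a slow walk to treat neighboring discourses as equal.

Without isotropy, (1.1) can fail badly, and PMI can destroy linear relations among the true vectors (Section 4). The co-occurrence probabilities are then Gaussian integrals of ratios of exponentials. It is not clear that they determine the vectors, or that the vectors can be found from a corpus of reasonable size.

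This paper shows that both are true. Section 2 proves that two models with close co-occurrence tables have close word vectors and generate close distributions on texts (Theorem 2.2). Section 3 gives an efficient estimator with nearly optimal error. Section 4 deduces that it recovers linear relations. Complete proofs are in the appendices.

### 1.1 Related work

The RAND-WALK analysis has been extended to polysemy (Arora et al., 2018), higher-order co-occurrence (Bollegala et al., 2018) and composition (Frandsen and Ge, 2019). These extensions rely on concentration of the partition function. Trained embeddings, however, are often anisotropic (Mimno and Thompson, 2017; Mu et al., 2017). Mu et al. accommodate a few dominant directions and keep isotropy for the remainder.

Other explanations start from different premises. Levy and Goldberg (2014) relate word2vec to PMI. Gittens et al. (2017) and Allen and Hospedales (2019) derive analogies from paraphrase assumptions. Hashimoto et al. (2015) recover a metric from a walk on the words themselves. Huang et al. (2018) estimate low-rank probability tables from linearly many samples. In our setting neither the table nor its logarithm need have low rank.

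The closest mathematical result comes from spin glasses. Boursier et al. (2026, Proposition 5.5 and Theorem 1.1) prove that a Gaussian free energy is concave in its covariance under a transitive symmetry, or when the law of a spin is prescribed. They use a matrix-valued Brascamp–Lieb inequality. In our notation, this gives the weak monotonicity $\langle\dot P_0,B\rangle\ge0$ in Lemma 2.1. We need a positive lower bound, uniform in the vocabulary, and we need it for words from different discourses. We obtain the bound from the scalar Brascamp–Lieb inequality by a local-to-global argument in the style of Garland (1973).

The statistical analysis borrows estimation by monotone equations (Juditsky and Nemirovski, 2019), the use of Grothendieck's inequality on sparse counts (Guédon and Vershynin, 2016), and trace penalties (Negahban and Wainwright, 2011).

### 1.2 Benefits of keeping the partition function

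Since we never approximate the partition function, the estimation error tends to zero as the corpus grows, in every dimension. The vectors may form clusters or hierarchies, or lie near a subspace. The frequencies may follow Zipf's law or any other law. Our lower bound applies to all estimators, so in the minimax sense little is lost by discarding everything except pair counts.

## 2 The generative model and its stability

**Model details.** There are $n\ge2$ words. Word $i$ has a bias $b_i\in\mathbb R$ and a vector $v_i\in\mathbb R^d$ with $\|v_i\|\le R$, where $R\ge1$. The discourse is the stationary walk
$$c_1\sim N(0,I_d),\qquad c_{t+1}=\rho c_t+\sqrt{1-\rho^2}\,g_t,\qquad 0<\rho\le1,$$
with independent standard Gaussian vectors $g_t$. Given the walk, the words $w_t$ are independent, and
$$\Pr[w_t=i\mid c_t]=s_i(c_t),\qquad s_i(c)=\frac{\exp(b_i+\langle v_i,c\rangle)}{Z(c)}.$$

Compared with Arora et al., we have added biases and moved a factor $\sqrt d$ from the word vectors to the discourse. Their regime corresponds to $R=O(1)$ and $1-\rho=O(1/d)$. We call the walk *moderate* if $1-\rho\le c_0R^{-6}$, for a small absolute constant $c_0$.

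Constants $C,c$ are absolute when the walk is moderate, and otherwise depend only on $R$ and $\rho$. Constants $C_*,c_*$ may depend on $R$ and $\rho$ in either case. None depends on $n$, $d$ or the frequencies.

The Gram matrix $K_{ij}=\langle v_i,v_j\rangle$ lies in the convex set
$$\mathcal K=\{K\succeq0:\ K_{ii}\le R^2\text{ for all }i\}.$$
For $K\in\mathcal K$ and a positive probability vector $p$, consider
$$F_{K,p}(b)=\mathbb E_{X\sim N(0,K)}\log\sum_i e^{b_i+X_i}-\langle p,b\rangle. \tag{2.1}$$
Modulo constant vectors, this function is strictly convex and coercive. Its minimizer is the unique bias that produces word frequencies $p$. We therefore parametrize models by $(K,p)$.

Let $\mathbb T_L$ be the law of $(w_1,\dots,w_L)$. For $k\ge1$, let $P_k$ be the symmetric table giving the law of $(w_t,w_{t+k})$. Let $P_0$ be the law of two words drawn independently from the same discourse. It is not directly observed unless $\rho=1$.

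We use the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. For a symmetric probability table $S$ and a symmetric matrix $B$, put
$$\|B\|_S^2=\min_{a\in\mathbb R^n}\sum_{i,j}S_{ij}(B_{ij}-a_i-a_j)^2.$$
We call each matrix $(B_{ij}-a_i-a_j)$ a *representative* of $B$. For positive $S$, we have $\|K-K'\|_S=0$ exactly when the two sets of vectors have the same pairwise distances. Rigid motions do not change the law of the text, so this is the appropriate notion of recovery. The seminorms for $S=P_0$ and $S=p\otimes p$ agree within a factor $e^{6R^2}$, by Lemma A.1.

The following lemma takes the place of partition function concentration. Throughout, $\beta=1+2R^2$.

**Lemma 2.1 (Strong monotonicity).** *Move $K$ along a segment in $\mathcal K$ with velocity $B$, keeping $p$ fixed. Then*
$$\beta^{-2}\|B\|_{P_0}^2\le\langle\dot P_0,B\rangle\le\|B\|_{P_0}^2.$$

To state the main theorem, define
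$$\Lambda_L^2=e^{4R^2(1-\rho^L)}\sum_{t,u=1}^L\rho^{2|t-u|}.$$
Thus $\Lambda_L=L$ if $\rho=1$, and $\Lambda_L\le C_*\sqrt L$ if $\rho<1$.

**Theorem 2.2 (Pairs control the model).** *There is an integer $m=m(R,\rho)$, equal to $1$ for moderate walks, with the following property. Let $(K,p)$ and $(K',p')$ be two models with parameters $R,\rho$, possibly in different dimensions. Put $h=\max_{1\le k\le m}H(P_k,P_k')$. Then, for every $L$,*
$$\|K-K'\|_{P_0}\le CR^{11}h,\qquad H(\mathbb T_L,\mathbb T_L')\le CR^8\Lambda_L\,h.$$
*Conversely, $h\le C_*\big(\|K-K'\|_{P_0}+H(p,p')\big)$.*

**Remark 1.** For moderate walks, the bigram table alone suffices. The constants are then polynomial in $R$ whenever $L(1-\rho)\le R^{-2}$.

**Remark 2.** The dependence on $L$ is optimal. Take $K=0$ and $K'=rK_1$, with equal frequencies and $\|K_1\|_{p\otimes p}>0$. As $r\to0$, Lemma A.4 gives
$$H(\mathbb T_L,\mathbb T_L')/h\to\rho^{-1}\Big(\sum_{t<u\le L}\rho^{2(u-t)}\Big)^{1/2}.$$
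For $L\ge2$ this is at least $c_*\Lambda_L$.

### 2.1 Proof sketches

**Proof sketch of Theorem 2.2.** Join the two Gram matrices by a segment, adjusting the biases to keep the frequencies fixed. Along this segment, one quadratic form $T$ in $K'-K$ bounds the Fisher information of any text from above and $\langle\dot P_0,K'-K\rangle$ from below. A signed combination of $P_1,\dots,P_m$ inherits the lower bound. It only has to approximate $P_0$ to a fixed relative accuracy, which is why $m$ is independent of $n$ and $d$. Integrating along the segment gives the theorem.

**Proof sketch of Lemma 2.1.** Differentiation gives $\langle\dot P_0,B\rangle=T-2A$, where $A\ge0$ comes from the varying partition function. Both terms can be expressed through the three-word function $B_{ik}-B_{jk}$.

Given two words, the posterior of the discourse is log-concave. Brascamp–Lieb would then give $(2+R^{-2})A\le T$, provided this function had conditional mean zero given $i,j$. We remove its conditional mean by subtracting a cyclic sum $\psi_{ij}+\psi_{jk}+\psi_{ki}$. An identity among four words shows that this correction only improves the inequality.

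### 2.2 Relaxing the Gaussian walk

The stability bound extends, with small additive errors, to the spherical discourse and general transition kernel of Arora et al.

**Proposition 2.3.** *Let the discourse be stationary, with steps of length at most $\epsilon\le1$. Suppose its marginal is $N(0,I_d)$ or uniform on the sphere of radius $\sqrt d$. Then the bigram table $\tilde P$ satisfies $H(\tilde P,P_0)\le C_R(\epsilon+1/d)$. Here $P_0$ belongs to the Gaussian model with the same vectors and biases, and $C_R$ depends only on $R$. Consequently, any two such models in $\mathbb R^d$ satisfy*
$$\|K-K'\|_{P_0}\le C_R\big(H(\tilde P,\tilde P')+\epsilon+1/d\big).$$

## 3 Training procedure and relationship to other models

Define window weights and a windowed table by
$$\omega_k=(-1)^{k-1}\binom mk,\qquad P^\omega=\sum_{k=1}^m\omega_kP_k.$$
For a moderate walk, $P^\omega$ is the bigram table.

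We observe one text $w_1,\dots,w_{N+m}$ and know $R$ and $\rho$. Let $Q_k$ be the symmetrized empirical law of $(w_t,w_{t+k})$ over $t\le N$. Put
$$Q=\sum_k\omega_kQ_k,\qquad q_i=\frac{1+\#\{t\le N:w_t=i\}}{N+n}.$$
For a penalty $\lambda\ge0$, define the residual
$$G(K)=P^\omega(K,q)-Q+\lambda(\operatorname{diag}q-qq^\top).$$
Training repeatedly steps in the direction $-G(K)$, projects onto $\mathcal K$, and averages the iterates. Its goal is a matrix $\hat K\in\mathcal K$ such that
$$\langle G(\hat K),\hat K-K'\rangle\le1/N\qquad\text{for all }K'\in\mathcal K. \tag{3.1}$$
Let $\hat{\mathbb T}_L$ be the text law of the fitted model $(\hat K,q)$.

**Theorem 3.1 (Learning from one text).** *Let $0<\rho<1$, $\tau=1/(1-\rho)$ and $N\ge n$. A solution of (3.1) can be found with probability at least $1-1/N$ in time $C\cdot\mathrm{poly}(N,R)$. For every true model $(K,p)$ in $\mathbb R^d$ and every $L$, any solution satisfies the following bounds.*

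*(a) With $\lambda=0$,*
$$\mathbb E\|\hat K-K\|_{p\otimes p}^2\le C_*\sqrt{\frac nN},\qquad \mathbb E\,H(\hat{\mathbb T}_L,\mathbb T_L)^2\le CR^7\Lambda_L^2\sqrt{\frac{n\tau}N}.$$

*(b) With $\lambda=C_*\sqrt{n\log N/N}$ for a suitable constant,*
$$\mathbb E\|\hat K-K\|_{p\otimes p}^2+\Lambda_L^{-2}\,\mathbb E\,H(\hat{\mathbb T}_L,\mathbb T_L)^2\le C_*\frac{nd\log N}N.$$

The algorithm does not need to know $d$. By (a), a corpus of size linear in the vocabulary gives any fixed accuracy in any dimension, although most word pairs never occur in such a corpus.

**Theorem 3.2 (Optimality).** *Let $0<\rho<1$, $1\le d\le n$ and $4\le n\le N$. For every estimator using the entire text, there is a model in $\mathbb R^d$ with uniform frequencies such that*
$$\mathbb E\|\hat K-K\|_{p\otimes p}^2\ge c_*\min\Big\{\frac{nd}N,\sqrt{\frac nN}\Big\}.$$

**Connection to GloVe.** When $\rho=1$ and $\lambda=0$, the residual $G$ is the gradient of
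$$\langle\operatorname{diag}q-Q,K\rangle-2\min_bF_{K,q}(b).$$
By Lemma 2.1, this objective is convex, and its Hessian lies between $\beta^{-2}\|\cdot\|_{P_0}^2$ and $\|\cdot\|_{P_0}^2$. The latter is the count-weighted least-squares form with bias terms used in GloVe (Pennington et al., 2014), before frequent pairs are downweighted. That form therefore describes the curvature of the problem even when log counts are the wrong regression target.

## 4 Recovering RELATIONS=LINES

Arora et al. use the name RELATIONS=LINES for the observation that word pairs in a common relation have approximately equal difference vectors. Without isotropy, PMI need not preserve this structure.

For example, take $d=1$, $\rho=1$, zero biases, and three words with $v_-=-R$, $v_0=0$ and $v_+=R$. Then $v_+-v_0=v_0-v_-$. Suppose $\log P_0(i,j)=\langle u_i,u'_j\rangle+a_i+a'_j$ with vectors $u_i$ obeying the same relation. Then
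$$\Delta_j=\log P_0(+,j)+\log P_0(-,j)-2\log P_0(0,j)$$
would not depend on $j$. As $R\to\infty$, however, $P_0(+,+)$ and $P_0(-,-)$ tend to $1/2$. Every other entry is $\Theta(1/R)$, being the mean of a fixed positive integrable function of $Rc$. Hence $\Delta_+=\log R+O(1)$, whereas $\Delta_0=O(1)$.

Our estimator preserves such relations. Let $D_q=\operatorname{diag}q$, and for a symmetric matrix $B$ put
$$\bar B=(I-\mathbf 1q^\top)B(I-q\mathbf 1^\top),\qquad B^\circ=D_q^{1/2}\bar BD_q^{1/2}. \tag{4.1}$$
Take $\hat K$ from Theorem 3.1(b). Let $UU^\top$, with $U\in\mathbb R^{n\times d}$, be a best rank-$d$ approximation of $\hat K^\circ$. Define $\hat v_i$ as row $i$ of $D_q^{-1/2}U$.

**Theorem 4.1 (Recovery of the vectors).** *Let $\sigma^2>0$ be the least eigenvalue of the covariance of $v_i$ under $i\sim p$. There are a data-dependent orthogonal matrix $O$ and vector $u$ such that*
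$$\mathbb E\sum_ip_i\|\hat v_i-Ov_i-u\|^2\le\mathcal E:=C_*\frac{nd\log N}{\sigma^2N}.$$
*In particular, consider a distribution on pairs $(a,b)$ with $v_a-v_b=\mu$, whose marginals are at most $\Gamma p$. Then $\mathbb E\|\hat v_a-\hat v_b-O\mu\|^2\le4\Gamma\mathcal E$.*

## 5 Conclusions

In the Gaussian RAND-WALK model, the usefulness of co-occurrence counts does not depend on isotropy or on the PMI formula. It follows from a monotonicity property of softmax emissions, which also yields efficient and nearly optimal training.

We have not optimized the dependence on $R$. For fast walks, the window and the constants can be very large. Improving them, and obtaining exact results for other discourse distributions, are left open.

## A Proofs for Section 2

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Write $\Sigma=\operatorname{diag}s-ss^\top$. For a word $w_t$ drawn from $c_t$, write $y_t=e_{w_t}-s(c_t)$. Given the discourses, the $y_t$ are independent and centered, with covariance $\Sigma(c_t)$.

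We use two facts about Hellinger distance. A path of laws with Fisher information $I_r$ satisfies
$$H(\mu_0,\mu_1)\le\tfrac12\int_0^1\sqrt{I_r}\,dr.$$
Also, the identity $S'-S=2\sqrt S(\sqrt{S'}-\sqrt S)+(\sqrt{S'}-\sqrt S)^2$ gives
$$|\langle S'-S,B\rangle|\le2H(S,S')\Big(\sum_{i,j}S_{ij}B_{ij}^2\Big)^{1/2}+H(S,S')^2\|B\|_\infty. \tag{A.1}$$

**Lemma A.1.** *Let $\pi=s(0)$.*

*(i) For $l$ jointly Gaussian discourses, each standard and possibly repeated,*
$$e^{-2lR^2}\le\mathbb E\prod_{a=1}^l\frac{s_{i_a}(c_a)}{\pi_{i_a}}\le e^{2l^2R^2}.$$
*In particular, $|\log(p_i/\pi_i)|\le2R^2$, and $|\log(P_k(i,j)/p_ip_j)|\le12R^2$ for all $k\ge0$.*

*(ii) Let $c,c'$ have cross-covariance $xI$, with $x\in[0,1]$. Let $f(x)$ be the probability of $l$ specified words from $c$ and $l'$ specified words from $c'$. Then*
$$|\log(f(x)/f(1))|\le4R^2ll'(1-x).$$

*Proof.* Take $b=\log\pi$ and translate the vectors so that $\sum\pi_iv_i=0$. Then $\|v_i\|\le2R$, and Jensen's inequality gives $Z\ge1$ and $\mathbb E\log Z\le2R^2$. The upper bound in (i) follows from $s_i(c)\le\pi_ie^{\langle v_i,c\rangle}$. The lower bound is Jensen's inequality again.

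For (ii), write $f(x)=\mathbb E\,\Phi(c)\Psi(c')$, where $\Phi,\Psi$ are products of coordinates of $s$. Gaussian integration by parts gives $f'(x)=\mathbb E\langle\nabla\Phi(c),\nabla\Psi(c')\rangle$. Since $\|\nabla\log s_i\|\le2R$, we obtain $|f'|\le4R^2ll'f$. ∎

### A.1 The four-word inequality

In this subsection all words come from one discourse $c$, so they are exchangeable. Put $\varepsilon=R^{-2}$.

**Lemma A.2.** *Condition on the values of $k\ge0$ words. Let $w$ be a further word, let $f$ satisfy $\mathbb Ef(w)=0$ under this conditioning, and put $\bar f(c)=\sum_is_i(c)f(i)$. Then, under the same conditioning,*
$$(k+1+\varepsilon)\,\mathbb E\bar f^2\le\mathbb Ef(w)^2.$$

*Proof.* The Brascamp–Lieb inequality (1976) states that under a density $e^{-W}$ with $\nabla^2W\succ0$,
$$\operatorname{Var}g\le\mathbb E\langle(\nabla^2W)^{-1}\nabla g,\nabla g\rangle.$$
For the posterior of $c$, we have $\nabla^2W=I+k\Gamma_c$, where $\Gamma_c=\operatorname{Cov}(v_w\mid c)\preceq R^2I$. Moreover, $\nabla\bar f=\operatorname{Cov}(f(w),v_w\mid c)$. For every $u$, Cauchy–Schwarz gives
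$$\langle u,\nabla\bar f\rangle^2\le\operatorname{Var}(f\mid c)\,u^\top\Gamma_cu\le\frac{\operatorname{Var}(f\mid c)}{k+\varepsilon}\,u^\top(I+k\Gamma_c)u.$$
Taking $u=(I+k\Gamma_c)^{-1}\nabla\bar f$ and applying Brascamp–Lieb yields
$$(k+\varepsilon)\mathbb E\bar f^2\le\mathbb E\operatorname{Var}(f\mid c)=\mathbb Ef^2-\mathbb E\bar f^2. \qquad ∎$$

Call a symmetric matrix $B$ *balanced* if $\mathbb E[\Sigma Bs]=0$ and $\mathbb E[s^\top Bs]=0$. Every symmetric matrix has a balanced representative. Indeed, the first condition requires $(\mathbb E\Sigma)a=\mathbb E[\Sigma Bs]$. This is solvable, because $\mathbb E\Sigma$ has kernel $\mathbb R\mathbf 1$ and the right side is orthogonal to $\mathbf 1$. Adding a constant to $a$ then enforces the second condition.

For balanced $B$, define
$$T=\mathbb E\operatorname{tr}(B\Sigma B\Sigma),\qquad A=\mathbb E[s^\top B\Sigma Bs].$$

**Lemma A.3.** *For balanced $B$,*
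$$(2+\varepsilon)A\le T,\qquad T\le\|B\|_{P_0}^2\le\mathbb EB_{w_1w_2}^2\le\beta T.$$

*Proof.* Abbreviate $f(w_1,w_2,w_3)$ by $f_{123}$. On functions of three words, define two symmetric bilinear forms,
$$(f,g)=\mathbb Ef_{123}g_{123},\qquad[f,g]=\mathbb Ef_{123}g_{124}.$$
Let $\phi(i,j,k)=B_{ik}-B_{jk}$. Given $c,w_1,w_2$, its mean is $(Bs)_{w_1}-(Bs)_{w_2}$ and its variance is $(e_{w_1}-e_{w_2})^\top B\Sigma B(e_{w_1}-e_{w_2})$. Hence
$$[\phi,\phi]=2A,\qquad(\phi,\phi)=2A+2T.$$

*Step 1: removing the conditional mean.* The matrix $u_{ij}=\mathbb E[\phi_{123}\mid w_1=i,w_2=j]$ is antisymmetric, and
$$\sum_jP_0(i,j)u_{ij}=(\mathbb E[\Sigma Bs])_i=0. \tag{A.2}$$
For an antisymmetric matrix $\psi$, put
$$\mathrm d\psi(i,j,k)=\psi_{ij}+\psi_{jk}+\psi_{ki},\qquad \Delta\psi=\mathbb E[\mathrm d\psi_{123}\mid w_1,w_2].$$
By exchangeability, $\langle\Delta\psi,\psi'\rangle_{L^2(P_0)}=\frac13(\mathrm d\psi,\mathrm d\psi')$. So $\Delta$ is self-adjoint on antisymmetric matrices. Every triple has positive probability, so its kernel is $\{\mathrm d\psi=0\}=\{\psi_{ij}=a_i-a_j\}$.

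By (A.2), $u$ is orthogonal to this kernel. Thus $u=\Delta\psi$ for some $\psi$. Set $z=\mathrm d\psi$. Then $\phi-z$ has conditional mean zero given $w_1,w_2$. Applying Lemma A.2 with $k=2$ and averaging gives
$$(3+\varepsilon)[\phi-z,\phi-z]\le(\phi-z,\phi-z). \tag{A.3}$$

*Step 2: the cost of the correction.* The function $z$ is invariant under cyclic shifts of its arguments. Both $\phi_{123}$ and $\phi_{124}$ sum to zero over cyclic shifts of the labels $1,2,3$; for the first, this uses the symmetry of $B$. Therefore $(\phi,z)=[\phi,z]=0$.

Antisymmetry of $\psi$ gives the four-word identity
$$z_{123}=z_{124}+z_{234}+z_{314}.$$
Multiplying by $z_{123}$ and using exchangeability gives $(z,z)=3[z,z]$. Now (A.3) reads
$$(3+\varepsilon)\big(2A+\tfrac13(z,z)\big)\le2A+2T+(z,z).$$
It follows that $(2+\varepsilon)A\le T$, or equivalently $A\le R^2T/\beta$.

*Step 3: comparison of norms.* For any symmetric $B$, the expansion
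$$B_{w_1w_2}=y_1^\top By_2+y_1^\top Bs+y_2^\top Bs+s^\top Bs \tag{A.4}$$
is orthogonal. Its first term has second moment $T$ for every representative, so $T\le\|B\|_{P_0}^2$.

For balanced $B$, the function $s^\top Bs$ has mean zero and gradient $2\operatorname{Cov}(v_w,(Bs)_w\mid c)$. The Gaussian Poincaré inequality gives $\mathbb E(s^\top Bs)^2\le4R^2A$. Hence
$$\mathbb EB_{w_1w_2}^2\le T+(2+4R^2)A\le\beta T. \qquad ∎$$

### A.2 Differentiating the model

Consider a segment $K_r=K+rB$ in $\mathcal K$, for $0\le r\le1$, with $p$ fixed. Each $K_r$ is the Gram matrix of vectors of norm at most $R$ in $\mathbb R^n$, so the preceding lemmas apply. The normalized minimizer $b_r$ of (2.1) is continuous on $[0,1]$. It is smooth on $(0,1)$ by the implicit function theorem.

**Lemma A.4.** *Draw words from jointly Gaussian standard discourses with cross-covariances $x_{tu}I$. At a given $r$, replace $B$ by its balanced representative. For any function $g$ of the words,*
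$$\frac d{dr}\mathbb Eg=\mathbb E[g\,\Xi],\qquad\Xi=\sum_{t<u}x_{tu}\,y_t^\top By_u-\sum_ty_t^\top Bs(c_t).$$

*Proof.* The vectors $X_t=(\langle v_i,c_t\rangle)_i$ have cross-covariances $x_{tu}K_r$. As a function of $X_t$, the logarithm of $s_{w_t}$ has gradient $y_t$ and Hessian $-\Sigma(c_t)$. Gaussian interpolation therefore gives the formula with $\Xi$ replaced by
$$\sum_{t<u}x_{tu}y_t^\top By_u+\tfrac12\sum_t\big(y_t^\top By_t-\operatorname{tr}B\Sigma(c_t)\big)+\sum_t\langle\dot b,y_t\rangle.$$
This expression is the same for all representatives of $B$. Since
$$y^\top By-\operatorname{tr}B\Sigma=y^\top\big((B_{ii})_i-2Bs\big),$$
it equals $\Xi+\sum_t\langle a,y_t\rangle$, where $a=\dot b+\frac12(B_{ii})_i$. For a single word, $\dot p=0$ and balance give $(\mathbb E\Sigma)a=0$. Thus $a$ is constant and the extra term vanishes. ∎

*Proof of Lemma 2.1.* The marginals of $\dot P_0$ vanish, so we may take $B$ balanced. Lemma A.4 and (A.4) give $\langle\dot P_0,B\rangle=T-2A$. By Lemma A.3, this lies in $[T/\beta,T]$, and $\|B\|_{P_0}^2/\beta\le T\le\|B\|_{P_0}^2$. ∎

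**Lemma A.5 (Observable windows).** *There is $m=m(R,\rho)$, equal to $1$ for moderate walks, such that $\langle\dot P^\omega,B\rangle\ge T/(2\beta)$ along every such segment.*

*Proof.* We first choose $m$ so that, for every $f$ in Lemma A.1(ii) with $l+l'\le4$ and for $e\in\{0,1\}$,
$$\Big|\sum_k\omega_k\rho^{ek}f(\rho^k)-f(1)\Big|\le\frac{f(1)}{16\beta^2}. \tag{A.5}$$
For a moderate walk, Lemma A.1(ii) gives this with $m=1$, provided $c_0$ is small enough.

In general, expand $f(x)=\mathbb E\,\Phi(c)\Psi(c')=\sum_{j\ge0}f_jx^j$. Here $f_j$ is the inner product of the degree-$j$ Hermite components of $\Phi$ and $\Psi$. Cauchy–Schwarz and Lemma A.1(i) give
$$\sum_j(j+1)|f_j|\le\|\Phi\|_2\|\Psi\|_2+\|\nabla\Phi\|_2\|\nabla\Psi\|_2\le(1+16R^2)\exp(48R^2)f(1).$$
Since $\sum_k\omega_kx^k=1-(1-x)^m$, the left side of (A.5) is at most
$$\sum_j|f_j|(1-\rho^{j+1})^m\le(1+16R^2)\exp(48R^2)f(1)\,\sup_{j\ge1}\frac{(1-\rho^j)^m}j.$$
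The supremum tends to zero as $m\to\infty$. This proves (A.5) for an $m$ depending only on $R,\rho$.

Now take $B$ balanced. For two words whose discourses have correlation $x$, let $J(x)=\mathbb E[B_{w_1w_2}\Xi]$. Then $\langle\dot P_k,B\rangle=J(\rho^k)$ and $J(1)\ge T/\beta$.

Expand each $y_t$, and represent each resulting $s(c_t)$ by a fresh word from $c_t$. This writes $J(x)$ as eight terms of the form $\pm x^e\,\mathbb E[B_{ww'}B_{w''w'''}]$. Each involves at most four draws, and each factor $B$ is evaluated at two distinct draws. At $x=1$, the expected absolute product is at most $\mathbb EB_{w_1w_2}^2\le\beta T$. Applying (A.5) to each tuple of words gives
$$\Big|\sum_k\omega_kJ(\rho^k)-J(1)\Big|\le\frac{8\beta T}{16\beta^2}=\frac T{2\beta}. \qquad ∎$$

**Lemma A.6.** *Along the segment, $|\frac d{dr}\log P_k(i,j)|\le CR^6$ for all $k\ge0$. The representative attaining $\|B\|_{P_0}$ has entries of absolute value at most $CR^6$.*

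*Proof.* Here $B$ is the difference of the endpoints, so $\|B\|_\infty\le2R^2$. Let $M_{ij}=P_0(i,j)/p_i$. This stochastic matrix is self-adjoint in $L^2(p)$, with $\langle g,Mg\rangle_p=\mathbb E\bar g^2\ge0$. By Lemma A.2, its norm on mean-zero functions is at most $(1+R^{-2})^{-1}$. Also $M_{ij}\le e^{12R^2}p_j$. Thus, for mean-zero $g$,
$$\sum_{k\ge0}\|M^kg\|_\infty\le\|g\|_\infty\sum_{k\ge0}\min\{1,e^{12R^2}(1+R^{-2})^{1-k}\}\le CR^4\|g\|_\infty.$$

The vector $a$ that balances $B$ solves $(I-M)a=g$, where $g_i=\mathbb E[y^\top Bs\mid w=i]$. This $g$ has mean zero and $\|g\|_\infty\le4R^2$. So $a=\sum_kM^kg$ up to a constant, and $|\langle a,y\rangle|\le CR^6$. For two words, it follows that $|\Xi|\le CR^6$. This proves the first claim.

The minimizer in $\|B\|_{P_0}$ solves $(I+M)a=g'$, where $g_i'=\sum_jM_{ij}B_{ij}$. Writing $\mu=\langle p,g'\rangle$, we have $a=\mu/2+\sum_k(-M)^k(g'-\mu)$. This proves the second claim. ∎

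**Lemma A.7 (Changing the frequencies).** *The laws of any $L$ positions under $(K,p)$ and $(K,p')$ are within Hellinger distance $CR\sqrt L\,H(p,p')$.*

*Proof.* Move $\sqrt p$ to $\sqrt{p'}$ along the great circle, whose length is at most $\frac\pi2H(p,p')$. The Fisher information of the $L$ words is at most $\mathbb E(\sum_t\langle\dot b,y_t\rangle)^2=LJ$, where
$$J=\dot b^\top(\mathbb E\Sigma)\dot b=\langle\dot p,\dot b\rangle.$$
Center $\dot b$ under the current frequencies. Lemma A.2 with $k=0$ gives $\sum_ip_i\dot b_i^2\le(1+R^2)J$. Cauchy–Schwarz then gives $J\le(1+R^2)\sum_i\dot p_i^2/p_i$. Integrating along the arc proves the claim. ∎

### A.3 Integrating along the segment

**Proposition A.8.** *Let $(K,p)$ and $(K',p)$ have the same frequencies. Put $B=K'-K$ and $D=\langle P^\omega(K',p)-P^\omega(K,p),B\rangle$. Then $D\ge0$, and*
$$\|B\|_{P_0(K,p)}^2\le CR^{10}D,\qquad H(\mathbb T_L,\mathbb T_L')^2\le CR^4\Lambda_L^2D, \tag{A.6}$$
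$$H(\mathbb T_L,\mathbb T_L')^2\le C_*\Lambda_L^2\|B\|_{p\otimes p}^2. \tag{A.7}$$

*Proof.* Let $T_r$ be the value of $T$ at $K_r$. Lemma A.5 gives $D\ge(2\beta)^{-1}\int_0^1T_r\,dr$. Lemmas A.3 and A.6 give
$$T_r\ge\beta^{-1}e^{-CR^6r}\|B\|_{P_0(K,p)}^2.$$
Integration proves the first bound.

Now take $B$ balanced at $r$. The terms of $\Xi$ are orthogonal. By the orthogonal expansion as in (A.4), followed by Lemmas A.1(ii) and A.3,
$$\mathbb E(y_t^\top By_u)^2\le\mathbb EB_{w_tw_u}^2\le e^{4R^2(1-\rho^L)}\beta T_r\qquad(t<u\le L).$$
Each one-word term has second moment $A\le T_r/2$. The Fisher information of $\mathbb T_L$ is therefore at most $\mathbb E\Xi^2\le\beta\Lambda_L^2T_r/2$. Hence
$$H(\mathbb T_L,\mathbb T_L')^2\le\frac{\beta\Lambda_L^2}8\int_0^1T_r\,dr.$$
This gives the second bound in (A.6). It also gives (A.7), because $T_r\le e^{12R^2}\|B\|_{p\otimes p}^2$. ∎

*Proof of Theorem 2.2.* First suppose $p=p'$. Then $D$ is unchanged if we replace $B$ by the representative attaining $\|B\|_{P_0}$. Lemma A.1(ii) gives $P_k\le CP_0$ for $k\le m$. By (A.1), Lemma A.6 and (A.6),
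$$D\le Ch\|B\|_{P_0}+CR^6h^2\le CR^5h\sqrt D+CR^6h^2.$$
Thus $D\le CR^{10}h^2$, and (A.6) yields
$$\|B\|_{P_0}\le CR^{10}h,\qquad H(\mathbb T_L,\mathbb T_L')\le CR^7\Lambda_Lh.$$

In general, insert the model $(K',p)$. Since $H(p,p')\le h$, Lemma A.7 shows that its tables at lags $1,\dots,m$ are within $CRh$ of those of $(K,p)$. Its text law is within $CR\sqrt L\,h$ of $\mathbb T_L'$. Apply the equal-frequency case and use $\sqrt L\le\Lambda_L$.

The converse follows from (A.7) with $L=m+1$, together with Lemmas A.1 and A.7. ∎

*Proof of Proposition 2.3.* Since $\|\nabla\log s_j\|\le2R$, the table $\tilde P$ is within an entrywise factor $e^{2R\epsilon}$ of the same-discourse table. It remains to compare the spherical and Gaussian same-discourse tables. We may assume that $d$ exceeds a large multiple of $R^2$, since $H\le\sqrt2$.

Let $u$ be uniform on the sphere of radius $\sqrt d$, and let $f(x)=\mathbb E\,s_i(xu)s_j(xu)$. The two entries to compare are $f(1)$ and $\mathbb Ef(\chi)$, where $\chi=\|g\|/\sqrt d$ and $g\sim N(0,I_d)$.

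Normalize the vectors as in Lemma A.1. The first two derivatives of the integrand are $s_is_j$ times polynomials of degree at most two in
$$\langle v_i,u\rangle,\quad\langle v_j,u\rangle,\quad\sum_ks_k\langle v_k,u\rangle,\quad\sum_ks_k\langle v_k,u\rangle^2.$$
Use $s_k(xu)\le\pi_ke^{x\langle v_k,u\rangle}$, the bound $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/2}$, and Hölder's inequality. They give
$$|f'(x)|+|f''(x)|\le\pi_i\pi_je^{O(R^2(1+x^2))}.$$
We have $|\mathbb E\chi-1|=O(1/d)$ and $\mathbb E(\chi-1)^4=O(d^{-2})$. For the dimensions under consideration, also $\mathbb Ee^{O(R^2\chi^2)}\le C_R$. Taylor's theorem and Cauchy–Schwarz now give $|\mathbb Ef(\chi)-f(1)|\le C_R\pi_i\pi_j/d$.

By Lemma A.1, this is a relative error of $C_R/d$, which proves the Hellinger bound. The last claim is Theorem 2.2 with $\rho=1$. ∎

## B Proofs for Sections 3 and 4

### B.1 Computing the estimator

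We first evaluate $G(K)$ approximately. By Lemma A.1, $F_{K,q}$ has a minimizer in the box $|b_i-\log q_i|\le2R^2$. Its stochastic gradient $s-q$ is bounded. Projected stochastic gradient descent thus reaches any inverse-polynomial objective gap $\delta$ in polynomial time, with inverse-polynomial failure probability.

The Hessian of $F_{K,q}$ is at most $I$. So the resulting frequencies are within $\sqrt{2\delta}$ of $q$ in Euclidean norm. Lemma A.7 and Monte Carlo sampling then give $G(K)$ to any inverse-polynomial accuracy. Projection onto $\mathcal K$ is a semidefinite program, solvable to the same accuracy.

Run $J$ steps of the projected iteration. With a suitable step size, the online gradient bound (Zinkevich, 2003) gives, for all $K'\in\mathcal K$,
$$\frac1J\sum_{j\le J}\langle G(K_j),K_j-K'\rangle\le\frac{\operatorname{diam}_F(\mathcal K)\,\sup\|G\|_F}{\sqrt J}$$
up to the numerical errors. For any $\alpha\in(0,1)$, time $C\cdot\mathrm{poly}(N,R,1/\alpha)$ makes the total at most $\alpha^2$.

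The map $G$ is monotone by Proposition A.8. Hence the average iterate $\hat K$ satisfies $\langle G(K'),\hat K-K'\rangle\le\alpha^2$ for all $K'\in\mathcal K$. Apply this at $\hat K+\alpha(K'-\hat K)$. By Lemma A.6, the value of $G$ there differs from $G(\hat K)$ by at most $CR^6\alpha$ in $\|\cdot\|_1$. Therefore
$$\langle G(\hat K),\hat K-K'\rangle\le\alpha+CR^8\alpha.$$
Taking $\alpha=c/(R^8N)$ gives (3.1).

### B.2 The error bounds in Theorem 3.1

Let $B=\hat K-K$ and $S=P^\omega(K,q)$, and put $D=\langle P^\omega(\hat K,q)-S,B\rangle$. In the notation of (4.1),
$$\|B^\circ\|_F=\|B\|_{q\otimes q},\qquad\operatorname{tr}B^\circ=\langle D_q-qq^\top,B\rangle,\qquad\|\bar B\|_\infty\le8R^2.$$
Condition (3.1) gives
$$D\le\langle Q-S,B\rangle-\lambda\operatorname{tr}B^\circ+1/N. \tag{B.1}$$
Proposition A.8, with Lemmas A.1 and A.7, gives
$$\|B^\circ\|_F^2\le C_*D,\qquad H(\hat{\mathbb T}_L,\mathbb T_L)^2\le CR^4\Lambda_L^2\big(D+H(p,q)^2\big). \tag{B.2}$$
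By the triangle inequality, also $\|B\|_{p\otimes p}\le\|B^\circ\|_F+CR^2H(p,q)$.

Functions of $c_t$ and $c_u$ have correlation at most $\rho^{|t-u|}$, by the Hermite expansion. So the empirical frequency of word $i$ has variance at most $2\tau p_i/N$. We bound $H^2$ by the $\chi^2$ divergence, and note that smoothing changes the frequencies by at most $2n/N$ in $\ell_1$. This gives
$$\mathbb E\,H(p,q)^2\le Cn\tau/N. \tag{B.3}$$
It remains to bound $\mathbb ED$.

**Part (a).** Fix $x,z\in\{\pm1\}^n$ and $k\le m$. The statistic $x^\top Q_kz$ depends on at most $2N$ words, and each changes it by at most $4/N$. Given the discourses, it is therefore subgaussian with variance proxy $O(1/N)$, by McDiarmid's inequality.

Its conditional mean is an $O(R/\sqrt N)$-Lipschitz function of the discourse path. The covariance of that path has operator norm at most $2\tau$. Gaussian concentration shows that $x^\top(Q_k-P_k)z$ is subgaussian with variance proxy $O(R^2\tau/N)$. Taking the maximum over $4^n$ choices,
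$$\mathbb E\max_{x,z}x^\top\big(Q-P^\omega(K,p)\big)z\le CR\sqrt{n\tau/N}.$$

Grothendieck's inequality gives $|\langle E,K'\rangle|\le2R^2\max_{x,z}x^\top Ez$ for every matrix $E$ and every $K'\in\mathcal K$. Lemma A.7 gives $\|P^\omega(K,p)-S\|_1\le CR\,H(p,q)$. Thus (B.1) and (B.3) yield $\mathbb ED\le CR^3\sqrt{n\tau/N}$. Part (a) follows from (B.2), using $H(p,q)^2\le\sqrt2\,H(p,q)$.

**Part (b).** Call a pair $(i,j)$ *heavy* if
$$\min(p_i,p_j)\ge\frac{100\log N}N\qquad\text{and}\qquad p_ip_j\ge\frac{\log N}{nN}.$$
By Lemma A.1, the other pairs have total $P_k$-mass at most $C_*n\log N/N$.

Let $\tilde Q_k$ and $\tilde Q$ be the conditional means of $Q_k$ and $Q$ given the discourses. Decompose
$$Q-S=E_1+E_2+(\tilde Q-S),$$
where $E_1$ is the restriction of $Q-\tilde Q$ to heavy pairs. Then $\mathbb E\|E_2\|_1\le C_*n\log N/N$.

The Markov property and the correlation bound give, for $k\le m$ and square-integrable $\varphi$,
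$$\operatorname{Var}\Big(\frac1N\sum_{t\le N}\varphi(c_t,c_{t+k})\Big)\le\frac{C_*\mathbb E\varphi^2}N. \tag{B.4}$$
Taking $\varphi=s_i(c)s_j(c')$ and using Lemma A.1 gives $\mathbb E\,H(\tilde Q_k,P_k)^2\le C_*/N$. By Lemma A.7 and (B.3), the quantity $\eta=\max_kH(\tilde Q_k,P_k(K,q))$ then satisfies $\mathbb E\eta^2\le C_*n/N$. By (A.1),
$$|\langle\tilde Q-S,\bar B\rangle|\le C_*\big(\eta\|B^\circ\|_F+\eta^2\big).$$

We claim that, with probability at least $1-C_*n/N$,
$$\|D_q^{-1/2}E_1D_q^{-1/2}\|_{\mathrm{op}}\le\lambda. \tag{B.5}$$
Apply (B.4) to the functions
$$\frac{s_i(c)}{p_i}\qquad\text{and}\qquad\frac{s_i(c)}{p_i}\cdot\frac1n\sum_j\frac{s_j(c')}{p_j},$$
and to the second with $c,c'$ exchanged. All have second moment at most $C_*$. By Chebyshev's inequality and a union bound over $i$ and $k$, the time averages of the first are at least $3/4$ and those of the others are at most $C_*$, except with probability $C_*n/N$.

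Condition on such a discourse path. Chernoff's bound shows that $q_i\ge p_i/4$ for every word in a heavy pair, except with probability $1/N$. For fixed $k$, split the indices $t$ by the parity of $\lfloor t/k\rfloor$. Within each class, the matrices
$$X_t=\mathbf 1\{(w_t,w_{t+k})\text{ is heavy}\}\,\frac{e_{w_t}e_{w_{t+k}}^\top}{\sqrt{p_{w_t}p_{w_{t+k}}}}$$
are independent. They have norm at most $\sqrt{nN/\log N}$. Both $\sum_t\mathbb EX_tX_t^\top$ and $\sum_t\mathbb EX_t^\top X_t$ are diagonal, with entries at most $C_*nN$.

For independent $n\times n$ matrices with norm bound $M$ and variance bound $V$ of this kind, the matrix Bernstein inequality (Tropp, 2012) gives
$$\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_{\mathrm{op}}=O\Big(\sqrt{V\log(2n/\delta)}+M\log(2n/\delta)\Big)$$
with probability $1-\delta$. For $\delta=1/N$, this is at most $C_*\sqrt{nN\log N}$. Dividing by $N$, symmetrizing, and summing over classes and lags proves (B.5).

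The marginals of $Q$ differ from $q$ by at most $C_*n/N$ in $\ell_1$. Replacing $B$ by $\bar B$ in the first term of (B.1) therefore costs at most $C_*n/N$. On the event (B.5), we obtain
$$D\le\lambda\big(\|B^\circ\|_*-\operatorname{tr}B^\circ\big)+C_*\big(\eta\|B^\circ\|_F+\eta^2+\|E_2\|_1+n/N\big),$$
where $\|\cdot\|_*$ is the nuclear norm.

Now $B^\circ=\hat K^\circ-K^\circ$, with $\hat K^\circ\succeq0$ and $\operatorname{rank}K^\circ\le d$. So $B^\circ$ has at most $d$ negative eigenvalues, and
$$\|B^\circ\|_*-\operatorname{tr}B^\circ\le2\sqrt d\,\|B^\circ\|_F.$$
Using $\|B^\circ\|_F^2\le C_*D$, we conclude that
$$D\le C_*\big(\lambda^2d+\eta^2+\|E_2\|_1+n/N\big).$$
Off the event (B.5), we still have $D\le C_*$. Hence $\mathbb ED\le C_*nd\log N/N$, which proves (b). ∎

### B.3 Proof of Theorem 3.2

Put $\ell=\lfloor n/4\rfloor$, $k=\min\{d,\ell,\lfloor\sqrt{N/n}\rfloor\}$ and $\delta^2=\gamma nk/N$. The constant $\gamma=\gamma(R,\rho)\le1$ will be chosen small. Note that $\delta^2k\le1$.

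Index the coordinates of $\mathbb R^k$ modulo $k$. Give $\ell$ pairs of words the vectors $\pm e_j$, for $j\le\ell$. Give another $\ell$ pairs the vectors $\pm\delta\xi_i$, where the $\xi_i\in\{\pm1\}^k$ are independent and uniform. Any remaining words get the zero vector. Choose the biases to make $p$ uniform.

Each coordinate has total squared mass $O(n/k)$ over the vocabulary. Flipping one coordinate of one $\xi_i$ changes only two rows and columns of $K$. The change has squared seminorm $O(\delta^2/(nk))=O(\gamma/N)$. Since $\Lambda_{N+m}^2\le C_*N$, (A.7) shows that the two text laws have total variation distance at most $1/2$ when $\gamma$ is small.

Let $\Delta_{ij}(K)$ be the alternating sum over the $2\times2$ block joining the pair $\pm\delta\xi_i$ to the $j$th pair $\pm e_j$. It equals $4\delta\xi_{i,j}$. Each sign is hard to test even when all others are known, so the two-point bound gives
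$$\mathbb E\big(\Delta_{ij}(\hat K)-\Delta_{ij}(K)\big)^2\ge8\delta^2.$$
Alternating sums cancel additive row and column terms, and the blocks are disjoint. Therefore
$$\mathbb E\|\hat K-K\|_{p\otimes p}^2\ge\frac1{4n^2}\sum_{i,j\le\ell}8\delta^2\ge c_*\frac{nk}N.$$
Finally, $k\ge\frac18\min\{d,\sqrt{N/n}\}$. Some choice of signs attains the average risk, which proves the theorem. ∎

### B.4 Proof of Theorem 4.1

Let $\bar v=\sum_iq_iv_i$, and let $X$ have rows $\sqrt{q_i}(v_i-\bar v)$. Then $XX^\top=K^\circ$, and the choice of $U$ gives $\|UU^\top-XX^\top\|_F\le2\|B^\circ\|_F$. Lemma 5.4 of Tu et al. (2016) states that, for $U,X\in\mathbb R^{n\times d}$,
$$\min_{O\text{ orthogonal}}\|U-XO^\top\|_F^2\le\frac{\|UU^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(X)^2}.$$

In any unit direction, the standard deviations of the word vectors under $p$ and $q$ differ by at most $2R\,H(p,q)$. Hence $\sigma_d(X)\ge\sigma/2$ unless $H(p,q)>\sigma/(4R)$. By (B.3), this exception has probability at most $C_*n/(\sigma^2N)$.

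Since $UU^\top\preceq\hat K^\circ$, every $\hat v_i$ has norm at most $2R$. With $u=-O\bar v$, every error vector thus has norm at most $4R$. The exceptional event contributes at most $C_*n/(\sigma^2N)$ to the expected error. Changing the weights from $q$ to $p$ costs a factor $2$ and an additive $O(R^2H(p,q)^2)$.

The first claim now follows from $\mathbb E\|B^\circ\|_F^2\le C_*nd\log N/N$ and $\sigma\le R$. The second follows by applying $\|x-z\|^2\le2\|x\|^2+2\|z\|^2$ to the error vectors of $a$ and $b$. ∎
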